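# Dimension reduction for angular halfspace depth: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**
The exact algorithms of Dyckerhoff and Nagy (2025) for the angular halfspace depth ($ahD$) in higher dimensions rest on one formula. For full-dimensional data, it expresses $ahD$ as a minimum, over subspaces of a given dimension spanned by data points, of the sum of two lower-dimensional depths. We give a short, self-contained proof of that formula in two steps: (i) The upper bound follows from a small perturbation of a normal vector. (ii) A subspace attaining the bound is built by repeatedly selecting a longest vector from a finite list. The second step replaces the rotation of hyperplanes in the original proof by an explicit update and a single inequality. We assume only that the data points and the query point are non-zero and together span the space. General position is not needed.

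**Keywords** Angular halfspace depth · Dimension reduction · Farthest point · Directional data analysis

**Mathematics Subject Classification** 62H11 · 62G35 · 52C35

## 1 Angular halfspace depth: Computation by reducing the dimension

Observations on the unit sphere $\mathbb S^{d-1}$ have no natural ordering. A depth function supplies one, by measuring how central a point is with respect to (w.r.t.) a dataset $X=(x_1,\dots,x_n)$. The model in $\mathbb R^d$ is the *halfspace depth* of Tukey (1975), whose value at the origin is

$$hD(0|X)=\min_{p\in\mathbb S^{d-1}}\#\{i: p'x_i\ge 0\}. \tag{1}$$

Its directional counterpart, the *angular halfspace depth* (Small 1987; Liu and Singh 1992), admits only halfspaces that contain the query point $z\neq 0$:

$$ahD(z|X)=\min_{p\in\mathbb S^{d-1}:\ p'z\ge 0}\#\{i: p'x_i\ge 0\}. \tag{2}$$

The lengths of $z$ and $x_i$ play no role in (2), so we do not normalize these vectors.

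Both depths can be computed by passing to lower dimensions. For $hD$, Dyckerhoff and Mozharovskyi (2016, Theorem 2) split the problem between a subspace spanned by data points and its orthogonal complement; for data in general position see also Liu (2014, Proposition 1). The main result of Dyckerhoff and Nagy (2025, Theorem 5) is the corresponding formula for $ahD$. Its proof, the only one known to us, occupies six lemmas. Related recursive descriptions of the two depths use flag halfspaces (Pokorný et al. 2022, Theorem 1 and Corollary 2; Nagy and Laketa 2025, Theorem 6). These apply to general measures, but do not provide a subspace of prescribed dimension spanned by data points.

In this paper we prove the formula of Dyckerhoff and Nagy from two elementary facts:

(i) Finitely many strict inequalities survive a small perturbation.

(ii) If $\|v\|\le\|u\|$ and $v\ne u$, then $u'v<\|u\|^2$.

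Section 2 states the formula, explains the idea, and compares the two proofs. The complete proof is in Appendix A; it has one lemma and uses no result from the literature. Section 3 and Appendix B add a brief derivation of the gnomonic projection formula, the other theorem of Dyckerhoff and Nagy (2025).

### Notations

We write $x'y$ for the scalar product, $\|x\|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis, and $\mathbb Rx$ for the line spanned by $x$. For $I\subseteq\{1,\dots,n\}$, let $I^c$ be its complement and put

$$X_I=(x_i)_{i\in I},\qquad S_I=\operatorname{span}(X_I),\qquad I^*=\{i: x_i\in S_I\}.$$

The columns of the matrices $P_I$ and $Q_I$ form orthonormal bases of $S_I$ and of its orthogonal complement $S_I^\perp$, respectively. The family $\mathcal L_k$ consists of all $k$-element index sets $I$ with $\dim S_I=k$ and $z\notin S_I$. A depth w.r.t. an empty dataset is zero.

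## 2 The reduction formula: A longest-vector approach

This section presents the formula and the idea behind its proof.

**Theorem 1** *Let $z,x_1,\dots,x_n$ be non-zero vectors that together span $\mathbb R^d$. For every $k=1,\dots,d-1$,*

$$ahD(z|X)=\min_{I\in\mathcal L_k}\Big[ahD(Q_I'z\,|\,Q_I'X_{(I^*)^c})+hD(0\,|\,P_I'X_{I^*})\Big]. \tag{3}$$

This is Theorem 5 of Dyckerhoff and Nagy (2025), with slightly weaker hypotheses. They assume that the data alone span $\mathbb R^d$ and that $z$ is not a data point.

The two summands in (3) count data outside $S_I$ and inside $S_I$, each with its own normal vector, say $q$ and $r$. The single normal $q+\varepsilon r$ does at least as well as this pair, which gives one inequality.

For the other, we start from an optimal normal and make it orthogonal to a growing subspace $S$, while $z$ and all data outside $S$ stay on their sides. Given the current normal $q$, we rescale the data outside $S$ so that they lie in the hyperplane $\{y:q'y=1\}$. The point added to $S$ is one whose rescaled image is *farthest from $S+\mathbb Rz$*. The underlying device is classical: a farthest point of a set is an exposed point, as in the usual proof of the theorem of Straszewicz (1935); see also Edelstein and Lewis (1971). The details are in Appendix A.

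The Euclidean formula of Dyckerhoff and Mozharovskyi (2016) is a consequence.

**Corollary 2** *Let $x_1,\dots,x_n$ be non-zero vectors spanning $\mathbb R^d$, and let $1\le k\le d-1$. With $I$ ranging over all $k$-element sets such that $\dim S_I=k$,*

$$hD(0|X)=\min_I\Big[hD(0\,|\,Q_I'X_{(I^*)^c})+hD(0\,|\,P_I'X_{I^*})\Big].$$

*Proof* By (1) and (2), $hD(0|Y)=\min_{z\ne0}ahD(z|Y)$ for any dataset $Y$. Minimize (3) over $z\neq0$ and interchange the minima. For fixed $I$, the vectors $Q_I'z$ with $z\notin S_I$ fill $\mathbb R^{d-k}\setminus\{0\}$. □

### Comparison with Dyckerhoff and Nagy (2025)

We keep the plan of the original proof. The choice of a generic minimizer, the tilt $q+\varepsilon r$, and the change of coordinates correspond to their Lemmas 8, 11 and 13. The statement of our Lemma 4 is essentially their Lemma 10. There are two simplifications.

The main one is the construction of the subspace. Their Lemma 9 rotates a hyperplane until it meets a new data point. One must then determine the interval of angles for which $z$ stays inside the halfspace, show that a data point is met within that interval, exclude its endpoints, and choose the sense of rotation. Our update (8) leaves $q'z$ unchanged, so none of these steps arises. All the signs are read off from the single line (9).

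The second is the counting. We count the points inside and outside $S_I$ separately from the start. Each half of (3) then takes one displayed line, and their intermediate identity (27), with its correction terms, is not needed.

The longest vector also guarantees that the dimension grows by exactly one, which an arbitrary rotation does not. Take $z=p=e_3$ and data in the directions

$$(1,1,-1)',\qquad (1,-1,-1)',\qquad (0,0,-1)'.$$

When $p$ is rotated towards $e_1$, the hyperplane meets the first two points simultaneously, and the dimension jumps from $0$ to $2$. The proof of their Lemma 9 permits this rotation, so it needs a further condition on the plane of rotation. The lemma itself is true, and the induction step of our Lemma 4 proves it. In the example, (8) with $j=1$ gives the normal $(1/2,1/2,1)'$, which is orthogonal to the first point only.

One could also deduce Lemma 4 from the fact that a pointed polyhedron has faces of every dimension up to its own. That would move the work into the theory of polyhedra, which we do not use.

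## 3 From *ahD* to a signed depth: The gnomonic formula

For their low-dimensional algorithms, Dyckerhoff and Nagy (2025, Theorem 3) use a second identity, independent of (3). We include it so that both of their theorems are covered.

Let $\mathcal G=\{y: e_d'y=1\}$, and let $\xi(x)=x/(e_d'x)\in\mathcal G$ for $e_d'x\ne0$. Write $n_-=\#\{i:e_d'x_i<0\}$, and let $P_\pm$ be the signed measure on $\mathcal G$ to which each $x_i$ contributes the mass $\operatorname{sign}(e_d'x_i)$ at $\xi(x_i)$.

**Theorem 3** *Let $d\ge2$, $e_d'z>0$, and $e_d'x_i\ne0$ for all $i$. With $H$ ranging over the closed halfspaces of $\mathcal G$ that contain $\xi(z)$,*

$$ahD(z|X)=n_-+\min_H P_\pm(H).$$

The proof in Appendix B is a condensed form of the original one, and uses the shift from their Lemma 7. Passing to generic normals first removes the boundary terms.

## Appendix A Proof of Theorem 1

For an index set $J$ and $p\in\mathbb R^d$, put $N_J(p)=\#\{i\in J:p'x_i\ge0\}$, and write $N$ when $J=\{1,\dots,n\}$. A negative scalar product stays negative under a small change of $p$. Hence

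$$N_J(\tilde p)\le N_J(p)\quad\text{for all }\tilde p\text{ close enough to }p. \tag{4}$$

In particular, replacing $p$ by $p+\varepsilon z$ with small $\varepsilon>0$ turns (2) into

$$ahD(z|X)=\min\{N(p):p\in\mathbb R^d,\ p'z>0\}. \tag{5}$$

This holds in every dimension, for every dataset and every $z\ne0$.

For $I\in\mathcal L_k$, denote the two summands in (3) by $a_I$ and $h_I$. In the original coordinates they are

$$a_I=\min\{N_{(I^*)^c}(q):q\in S_I^\perp,\ q'z>0\}, \tag{6}$$

$$h_I=\min\{N_{I^*}(r):r\in\mathbb R^d\}. \tag{7}$$

For (6), apply (5) to $Q_I'z\ne0$ and the projected data, and use $v'(Q_I'x)=(Q_Iv)'x$. For (7), use $r'x=(P_I'r)'(P_I'x)$ for $x\in S_I$. Vectors $r$ with $P_I'r=0$ give the largest possible count, so admitting them does not change the minimum.

The following lemma constructs the subspace.

**Lemma 4** *Under the assumptions of Theorem 1, let $p'z>0$ and $p'x_i\ne0$ for all $i$. For each $k=0,\dots,d-1$ there are a $k$-dimensional subspace $S$ spanned by data points and a vector $q\in S^\perp$ such that*

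$$q'z>0\qquad\text{and}\qquad \operatorname{sign}(q'x_i)=\operatorname{sign}(p'x_i)\ \text{ whenever }x_i\notin S.$$

*Proof* For $k=0$ take $S=\{0\}$ and $q=p$. Suppose that $S$ and $q$ have been found for some $k\le d-2$, and put $W=S+\mathbb Rz$. For each $x_i\notin S$, let $y_i=x_i/(q'x_i)$, and let $u_i$ be the orthogonal projection of $y_i$ onto $W^\perp$.

Choose a longest of these projections, $u_j$. Since $\dim W<d$ and $z\in W$, some data point lies outside $W$, so $u_j$ exists and is non-zero. Define

$$\tilde S=S+\mathbb Rx_j,\qquad \tilde q=q-\frac{u_j}{\|u_j\|^2}. \tag{8}$$

Then $\dim\tilde S=k+1$. From $u_j\in W^\perp$ we get $\tilde q\in S^\perp$ and $\tilde q'z=q'z>0$. For $x_i\notin S$, the relations $q'y_i=1$, $u_j'y_i=u_j'u_i$ and $\|u_i\|\le\|u_j\|$ give

$$\frac{\tilde q'x_i}{q'x_i}=1-\frac{u_j'u_i}{\|u_j\|^2}\ \ge\ \frac{\|u_j-u_i\|^2}{2\|u_j\|^2}. \tag{9}$$

The equality with $i=j$ shows that $\tilde q'x_j=0$, so $\tilde q\in\tilde S^\perp$. The inequality shows that $\tilde q'x_i$ and $q'x_i$ have the same sign unless $u_i=u_j$.

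If $u_i=u_j$, then $y_i-y_j=s+\lambda z$ for some $s\in S$ and $\lambda\in\mathbb R$. Taking the scalar product with $q$ gives $0=\lambda\, q'z$. Thus $\lambda=0$ and $x_i\in\tilde S$. All data outside $\tilde S$ therefore keep their signs, which completes the induction. □

We now prove the two inequalities in (3).

*Upper bound.* Let $I\in\mathcal L_k$, and let $q$ and $r$ attain the minima in (6) and (7). For small $\varepsilon>0$ we have $(q+\varepsilon r)'z>0$, and $(q+\varepsilon r)'x_i=\varepsilon\, r'x_i$ for $i\in I^*$. By (5) and (4),

$$ahD(z|X)\le N(q+\varepsilon r)=N_{(I^*)^c}(q+\varepsilon r)+N_{I^*}(r)\le a_I+h_I.$$

*Lower bound.* Let $p$ attain the minimum in (5). Finitely many hyperplanes cannot cover a neighborhood of $p$, so by (4) we may assume that $p'x_i\ne0$ for all $i$. Take $S$ and $q$ from Lemma 4, and let $I$ index a basis of $S$ consisting of data points. Since $q\in S^\perp$ and $q'z>0$, we have $z\notin S$, so $I\in\mathcal L_k$. By the lemma, (6) and (7),

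$$ahD(z|X)=N(p)=N_{(I^*)^c}(q)+N_{I^*}(p)\ge a_I+h_I.$$

This proves Theorem 1. □

## Appendix B Proof of Theorem 3

The closed halfspaces of $\mathcal G$ containing $\xi(z)$ are the sets $G_p=\{y\in\mathcal G:p'y\ge0\}$ with $p\notin\mathbb Re_d$ and $p'z\ge0$. Let $D$ consist of those among these $p$ for which $p'z>0$ and $p'x_i\ne0$ for all $i$.

Take $p\in D$. A point with $e_d'x_i>0$ is counted by $N(p)$ exactly when $\xi(x_i)\in G_p$, and a point with $e_d'x_i<0$ exactly when $\xi(x_i)\notin G_p$. Therefore

$$N(p)=n_-+P_\pm(G_p)\qquad\text{for }p\in D.$$

Minimize both sides over $D$. The left-hand side gives $ahD(z|X)$ by (4) and (5), because $D$ is dense in $\{p:p'z>0\}$. The right-hand side gives $n_-+\min_HP_\pm(H)$. Indeed, for any halfspace $G_p$ containing $\xi(z)$ and small $\varepsilon>0$, the vector $p+\varepsilon e_d$ lies in $D$, and $G_{p+\varepsilon e_d}$ contains the same points $\xi(x_i)$ as $G_p$. □
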